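\documentclass[11pt]{article}

\usepackage{fullpage,latexsym,amsmath,amsfonts}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\pmone}{\{\pm1\}}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Reading most bits of a quantum random access code\\ by least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum random access code stores an $n$-bit string $x$ in a quantum state from which any single bit can be read with success probability at least $p>1/2$. Lin and de Wolf proved that every such code has one measurement whose outcome, for every $x$, is at expected Hamming distance at most $2p(1-p)n$ from~$x$. Their proof combines the Pretty Good Measurement, a bound on its success probability, and the minimax theorem. We prove the same theorem, with the same constant, without any of these. We fit a measurement to the $n$ one-bit decoders by least squares, take one derivative, and complete a square. Separately, an example with $p=2/3$ shows that their conjectured strengthening, with error at most $2p(1-p)$ on every bit of every $x$, is false.
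\end{abstract}

\section{Introduction}

\subsection{Quantum random access codes}

By Holevo's theorem~\cite{Hol73a}, a measurement of $m$ qubits yields at most $m$ bits of information. Ambainis, Nayak, Ta-Shma and Vazirani~\cite{ANTV99} asked how much can be stored if the reader wants only one bit, but the writer does not know which one. It will be convenient to write bits as $\pm1$.

\begin{definition}
Let $1/2<p\leq 1$. An $(n,m,p)$-quantum random access code (QRAC) consists of $m$-qubit density matrices $\rho_x$, for $x\in\pmone^n$, and two-outcome POVMs $\{M^i_{+1},M^i_{-1}\}$, for $i\in[n]$, such that $\Tr(\rho_xM^i_{x_i})\geq p$ for all $x$ and $i$. We call these POVMs the decoders.
\end{definition}

The standard example puts two bits in the qubit $\rho_x=\frac12\bigl(I+(x_1Z+x_2X)/\sqrt2\bigr)$. Its decoders measure the Pauli matrices $Z$ and $X$, and succeed with probability $p\approx0.85$. Either measurement erases the bit that was not asked for. So it is not clear from the definition that a single copy of $\rho_x$ can reveal many bits of $x$ at once.

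Lin and de Wolf~\cite{LW25} showed that it can. Their main result (Theorem~3 there) is that every QRAC has a measurement with outcome $y\in\pmone^n$ whose expected Hamming distance from $x$ is at most $2p(1-p)n$, for every~$x$. They first fix a prior on $x$ and take the Pretty Good Measurement (PGM) for that prior. Each output bit of this PGM is itself a binary PGM, so Renes's sharpening~\cite{Ren17} of the Barnum--Knill bound~\cite{BK02} controls its average error. The minimax theorem then turns this family of measurements, one for each prior, into one measurement for all~$x$.

The subsequent work that we know of also goes through the PGM. Tan and Jafar~\cite{TJ26} rederive the average-case bound from Renes's inequality. Albarelli, Chessa and Rubio~\cite{ACR26} treat other additive losses in the average case, using a generalized Barnum--Knill bound of Mishra, Lami and Wilde~\cite{MLW25}. Grewal et al.~\cite[Section~2.4]{GPSTW26} combine that bound with the minimax theorem to get a worst-case analogue for mean squared error.

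\subsection{Our results: going straight to the worst case}

We give a direct proof of the worst-case theorem (Section~\ref{sec:proof}). Each decoder is described by an observable $A_i$, and each output bit of a candidate measurement by an observable $B_i$. We choose the measurement whose $B_i$'s are closest, in Frobenius norm, to a fixed multiple of the $A_i$'s. If it did badly on some $x$, we could bring it closer by first making a weak test for $\rho_x$ and answering $x$ when the test accepts. Hence it does well on every~$x$. The proof has no average-case stage, no matrix inverses or square roots, and no duality theorem. The only existence result it needs is that a continuous function on a compact set has a minimum.

The tools are old. Barnett and Croke~\cite{BC09} used the same kind of perturbation to derive the conditions of Holevo~\cite{Hol73b} and Yuen, Kennedy and Lax~\cite{YKL75} for optimal state discrimination. Taking a nearest point is the usual first step in proving the separating hyperplane theorem, and through it the minimax theorem. What we add is the choice of objective function, for which the first-order condition already gives the worst-case bound. (For pure states the PGM also solves a least-squares problem~\cite{EF01}, but a different one: it fits measurement vectors to states, while we fit observables to decoders.)

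In Section~\ref{sec:compare} we compare our proof with the shortest version of the PGM proof that we know. In Section~\ref{sec:everybit}, which is independent of the rest, we refute Conjecture~1 of~\cite{LW25} for $p=2/3$ and $n\geq21$.

\section{Preliminaries}

A POVM is a family of positive semidefinite matrices that sum to $I$. For a QRAC, put $\beta=2p-1$ and $A_i=M^i_{+1}-M^i_{-1}$. Then $A_i$ is Hermitian with eigenvalues in $[-1,1]$, and for all $x$ and $i$ we have
\begin{equation}\label{eq:A}
A_i^2\leq I,\qquad x_i\Tr(\rho_xA_i)\geq\beta.
\end{equation}
For a POVM $Q=\{Q_y\}_{y\in\pmone^n}$, put $B_i=\sum_y y_iQ_y$. The mean of $y_i$ on input $\rho_x$ is $\Tr(\rho_xB_i)$. The Hamming distance is $d_H(x,y)=\frac12(n-\sum_ix_iy_i)$, so
\begin{equation}\label{eq:dist}
\Exp_{y\sim\Tr(Q_y\rho_x)}[d_H(x,y)]=\frac12\Bigl(n-\sum_{i}x_i\Tr(\rho_xB_i)\Bigr).
\end{equation}

\section{Using least squares to read most bits of every $x$}\label{sec:proof}

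\begin{theorem}[Lin and de Wolf]\label{th:main}
Every $(n,m,p)$-QRAC has a POVM $\{Q_y\}_{y\in\pmone^n}$ that satisfies
\[
\Exp_{y\sim\Tr(Q_y\rho_x)}[d_H(x,y)]\leq2p(1-p)n\qquad\mbox{for all }x\in\pmone^n.
\]
\end{theorem}

\begin{proof}
In the compact set of $m$-qubit POVMs with outcomes in $\pmone^n$, choose $Q$ to minimize
\[
\Phi(Q)=\sum_{i}\Tr\bigl((B_i-2\beta A_i)^2\bigr).
\]
Fix $x$, and write $\av{C}=\operatorname{Re}\Tr(\rho_xC)$. Note that $\av{CD}=\av{DC}$ for Hermitian $C,D$.

For $t\in[0,1]$ let $K=I-t\rho_x$. Replace each $Q_y$ by $KQ_yK$, and add the remainder $I-K^2\geq0$ to outcome~$x$. This gives a POVM $Q(t)$ with $Q(0)=Q$, whose observables are
\[
KB_iK+x_i(I-K^2)=B_i+t\rho_x(x_iI-B_i)+t(x_iI-B_i)\rho_x+O(t^2).
\]
Since $Q$ is a minimizer,
\begin{align*}
0\leq\frac14\,\frac{d}{dt}\Phi(Q(t))\Big|_{t=0}
&=\sum_i\av{(x_iI-B_i)(B_i-2\beta A_i)}\\
&=\sum_i\Bigl(x_i\av{B_i}-2\beta x_i\av{A_i}+\beta^2\av{A_i^2}-\av{(B_i-\beta A_i)^2}\Bigr)\\
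&\leq\sum_i\bigl(x_i\av{B_i}-\beta^2\bigr),
\end{align*}
where the last step uses Eq.~\eqref{eq:A} and $\av{(B_i-\beta A_i)^2}\geq0$. By Eq.~\eqref{eq:dist}, the expected distance is at most $(1-\beta^2)n/2=2p(1-p)n$.
\end{proof}

To see where the factor $2\beta$ comes from, fit $B_i$ to $\lambda A_i$ for some $\lambda\geq0$. The same calculation gives $\sum_ix_i\av{B_i}\geq(\lambda\beta-\lambda^2/4)n$, and $\lambda=2\beta$ is the best choice.

The code states do not appear in $\Phi$, so the measurement depends only on $p$ and the decoders. Moreover, the proof uses the second inequality of Eq.~\eqref{eq:A} only after summing over~$i$. The same $Q$ therefore works for every string $x$ and every state on which the $i$th decoder outputs $x_i$ with probability at least $p$ on average over~$i$.

\section{Comparison with the proof via the PGM}\label{sec:compare}

The proof in~\cite{LW25} can be shortened by replacing the appeal to Renes's bound with the Cauchy--Schwarz argument that underlies bounds of this type~\cite{BK02,MLW25}. We record this version for comparison, and claim no novelty for it.

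Given a prior $\{P_x\}$, let $\rho=\sum_xP_x\rho_x$ and compress all operators to the support of~$\rho$. The PGM is $Q_y=P_y\rho^{-1/2}\rho_y\rho^{-1/2}$, so its observables satisfy $\rho^{1/2}B_i\rho^{1/2}=\sum_xP_xx_i\rho_x$. Consider the inner product $(C,D)=\Tr(C\rho^{1/2}D\rho^{1/2})$ on Hermitian matrices. We have $(B_i,B_i)=\Exp[x_iy_i]$ and $(A_i,B_i)\geq\beta$. Cauchy--Schwarz for the Frobenius inner product gives $(A_i,A_i)\leq\Tr(\rho A_i^2)\leq1$, and then Cauchy--Schwarz for $(\cdot,\cdot)$ gives $\Exp[x_iy_i]\geq\beta^2$. Summing over $i$ proves the average-case statement about the PGM~\cite[Theorem~2]{LW25}.

This calculation is about as long as our whole proof, but at its end the measurement still depends on the prior and may fail on individual inputs. It remains to set up a game between priors and POVMs and to invoke the minimax theorem, which is where the worst-case measurement comes from. In Section~\ref{sec:proof} that measurement is specified in the first line, and the calculation is the entire proof. The PGM route does give something that ours does not: for a known prior, it provides a closed formula, and a bound on the average error of each separate bit.

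\section{No guarantee for every bit of every $x$}\label{sec:everybit}

Our proof controls only a sum over~$i$. Lin and de Wolf~\cite[Conjecture~1]{LW25} conjectured that every QRAC has a POVM with $\Pr[y_i\neq x_i]\leq2p(1-p)$ for all $x$ and all~$i$. The next theorem refutes this, because $\frac12-\frac1{4\sqrt n}>\frac49=2\cdot\frac23\cdot\frac13$ when $n\geq21$. It uses states $(I+\Gamma)/d$ with $\Gamma$ a Pauli operator, which are a standard hard case for single-copy measurements; see e.g.~\cite{CCHL21}.

\begin{theorem}
For every $n$ there is an $(n,2n,2/3)$-QRAC with the following property. For every POVM $\{Q_y\}_{y\in\pmone^n}$ there are $x$ and $i$ such that $\Pr_{y\sim\Tr(Q_y\rho_x)}[y_i\neq x_i]\geq\frac12-\frac1{4\sqrt n}$.
\end{theorem}

\begin{proof}
Let $d=2^n$ and $\Gamma_j=Z^{\otimes(j-1)}\otimes X\otimes I^{\otimes(n-j)}$ for $j\in[n]$. These Hermitian matrices are traceless, square to $I$, and anticommute pairwise. Put $\sigma_0=I/d$ and $\sigma_j=(I+\Gamma_j)/d$. Let $u=(-1,\ldots,-1)$, and let $u^j$ be $u$ with its $j$th bit flipped. Using two $n$-qubit registers, encode each $u^j$ as $\ketbra uu\otimes\sigma_j$, and every other $x$ (including $u$) as $\ketbra xx\otimes\sigma_0$.

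To decode bit $i$, measure the first register. If the result is $z\neq u$, output $z_i$, which is correct. Otherwise apply to the second register the two-outcome POVM whose $+1$ element is $(I+\Gamma_i)/3$. It outputs $+1$ with probability $2/3$ on $\sigma_i$, and with probability $1/3$ on every other $\sigma_j$, including $\sigma_0$. So this is a QRAC with $p=2/3$.

Now take any POVM. Fixing the first register to $u$ gives a POVM $Q$ on the second, with observables~$B_i$. For each $y$, anticommutation gives $(\sum_iy_i\Gamma_i)^2=nI$, so $\sum_iy_i\Gamma_i\leq\sqrt n\,I$. Hence
\[
\sum_i\Tr\bigl(B_i(\sigma_i-\sigma_0)\bigr)=\frac1d\sum_y\Tr\Bigl(Q_y\sum_iy_i\Gamma_i\Bigr)\leq\sqrt n.
\]
Pick an $i$ whose term on the left is at most $1/\sqrt n$. The error probabilities for bit $i$ on inputs $u^i$ and $u$ are $\frac12(1-\Tr(B_i\sigma_i))$ and $\frac12(1+\Tr(B_i\sigma_0))$. Their sum is at least $1-\frac1{2\sqrt n}$, so one of them is at least $\frac12-\frac1{4\sqrt n}$.
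\end{proof}

\section{Open problem}

The measurement in Theorem~\ref{th:main} solves a convex minimization problem in $2^n$ matrix variables, and we make no claim that it can be found or performed efficiently. Is there a closed formula, in terms of $p$ and $A_1,\ldots,A_n$, for a POVM with the same worst-case guarantee?

\end{document}
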